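# Distance Functions and Geodesics in Thin Bands without Metrication Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Intrinsic distances on a sampled manifold can be approximated by Euclidean distances inside a thin band around the samples, computed on a Cartesian grid. We study how many grid cells wide the band has to be. For $d\ge3$ we construct weights on the nearest-neighbor edges of $\mathbb Z^d$, fixed before any data are seen, that reproduce the length of every curve with relative error $\varepsilon$, up to a displacement and an additive error of $\log^{O(1)}(1/\varepsilon)$ cells. We also prove that a power of $\log(1/\varepsilon)$ is necessary for every local weighted graph. Fast marching needs at least of the order of $\varepsilon^{-1/2}$ cells. As a consequence, Dijkstra's algorithm computes distance functions and geodesics from a noisy point cloud with the optimal order of error and in nearly linear time. This holds for every connected compact set of positive reach, and no reconstruction is involved.

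## 1 Introduction

Scanners deliver surfaces as point clouds, and learning methods receive manifolds in the same form. Intrinsic distances are among the first things one wants from such data. Mémoli and Sapiro [13, 14] proposed to obtain them without reconstructing the manifold. One surrounds the samples with balls of radius $h$, lays down a grid of spacing $\Delta x$, and runs a fixed Euclidean solver on the grid points inside the balls. The solver knows nothing about the manifold, not even its dimension. Their aim was a computationally optimal method, and [14] ends by asking for a direct way of computing distances in a union of balls that avoids Hamilton–Jacobi equations.

The convergence theorems of [14] concern the exact distance in the band. The cost of the method is decided by another quantity: the number $w\approx h/\Delta x$ of cells across the band that the solver needs in order to measure length with relative error $\varepsilon$. Dijkstra's algorithm with a fixed stencil and Euclidean edge lengths does not converge. With all edges of length up to $w$ it needs $w\gtrsim\varepsilon^{-1/2}$, and so does the fast marching method [18, 19], see Appendix A. To match the accuracy $\varepsilon\approx h$ of the data, these solvers need at least of the order of $h^{-d/2}$ grid points in each ball.

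We show that a power of $\log(1/\varepsilon)$ is enough. In §2 we call a weighted grid *faithful* if every curve is followed by a nearby path that is essentially no longer, and every path by such a curve. In §3 we construct faithful grids of polylogarithmic width (Theorem 3). One set of weights then serves all regions of space at once, with no regularity assumption. This gives a direct method for unions of balls and a nearly linear algorithm of optimal accuracy for noisy point clouds, §4. In §5 we prove that the width of every faithful graph is at least a power of $\log(1/\varepsilon)$ (Theorem 6). The computation of the weights is described in §6.

We end this introduction with earlier work. The error bounds for neighborhood graphs on the samples [4] require degrees that grow like a power of $1/h$. Optimal accuracy for noise-free samples was obtained in [1, 2] by reconstruction, which leaves a continuous shortest path problem to be solved. Martin and Tsai [12] use bands only a few cells wide, but their equation contains the closest point map and the curvatures of a known hypersurface.

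The approximation of the Euclidean *distance* by graphs is studied in [5, 6, 15, 16]. The closest work is that of Burago and Ivanov [5], who obtain bounded additive error in the plane. Such a bound compares end points only, and it allows a shortest path of length $L$ to stray by $\sqrt L$. Applied piece by piece inside a band, it again gives only $\varepsilon\approx w^{-2}$. Theorem 6 shows that the analogue of their theorem for the lengths of all curves is false.

From [5] we take the use of layered graphs, the averaging of their dual profiles along a well distributed sequence, and the joining of several such graphs by expensive edges. Low discrepancy sequences were used to draw digital segments in [7, 8]. Our decomposition into ridge functions is a lattice version of Hausdorff's Gaussian proof of Hilbert's identity [10]. The final wiring step is a layout argument of the kind introduced in [11]. The lower bound adds up contributions from many scales, in the spirit of Roth [17].

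## 2 Preliminary Results and Notation

### 2.1 Notation

Throughout, $d\ge2$ and $m=d-1$. Positive constants $C,c,C_0,\dots$ depend only on $d$. The Euclidean norm is $|\cdot|$, the standard basis is $e_1,\dots,e_d$, and $\mathbf L(\gamma)$ is the length of a rectifiable curve. For $A\subset\mathbb R^d$ we put $\Omega_A^h=\{x:\operatorname{dist}(x,A)\le h\}$, and $d_A(p,q)$ is the infimum of the lengths of curves in $A$ from $p$ to $q$.

Two curves are *$w$-close* if their Fréchet distance is at most $w$. This means that they can be traversed simultaneously, with pauses allowed, staying within distance $w$ of each other.

A *grid graph of range $R$* is an undirected graph on $\mathbb Z^d$ whose edges join points at distance at most $R$ and carry weights $\omega\ge0$. A path $\pi$ is identified with its polygon, and $\omega(\pi)$ is its total weight.

### 2.2 Prelude

**Definition 1** *Let $w\ge1$. A grid graph of range at most $w$ is $(\varepsilon,w)$-faithful if the following hold for all $x,y\in\mathbb Z^d$.*

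- **(F1)** *Every path $\pi$ from $x$ to $y$ is $w$-close to a curve $\gamma$ from $x$ to $y$ with $\mathbf L(\gamma)\le\omega(\pi)+w$.*
- **(F2)** *Every curve $\gamma$ from $x$ to $y$ is $w$-close to a path $\pi$ from $x$ to $y$ with $\omega(\pi)\le(1+\varepsilon)\mathbf L(\gamma)+w$.*

We use two published results. Recall that a closed set $\mathcal S$ has reach at least $\tau$ if every point $x$ at distance less than $\tau$ from $\mathcal S$ has a unique nearest point $\Pi(x)\in\mathcal S$.

**Theorem 1 ([9], Theorem 4.8(8))** *If $\mathcal S$ has reach at least $\tau$ and $r<\tau$, then $\Pi$ is $\frac{\tau}{\tau-r}$-Lipschitz on $\Omega^r_{\mathcal S}$.*

**Theorem 2 ([3])** *Let $Z_1,\dots,Z_n$ be subsets of the unit ball of $\mathbb R^d$, each having $0$ in its convex hull. Then there are $z_j\in Z_j$ with $|z_1+\dots+z_k|\le2d$ for all $k\le n$.*

For a sequence $\mathbf p=(p_1,\dots,p_n)$ of vectors put $p_0=p_{n+1}=0$ and $\operatorname{Var}(\mathbf p)=\sum_{j=0}^n|p_{j+1}-p_j|$. If $\Psi_0,\dots,\Psi_n$ are $r$-Lipschitz functions vanishing at $0$, summation by parts gives

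$$\Big|\sum_{j=1}^n(\Psi_j-\Psi_{j-1})(p_j)\Big|=\Big|\sum_{j=0}^n\big(\Psi_j(p_j)-\Psi_j(p_{j+1})\big)\Big|\le r\operatorname{Var}(\mathbf p).\tag{1}$$

The next lemma is the usual duality for a string pulled taut.

**Lemma 1** *Let $K$ be a closed ball centered at $0$ in a Euclidean space. Let $\varphi_1,\dots,\varphi_n$ be continuous convex functions on $K$, and put $\varphi_j^*(u)=\max_{p\in K}(p\cdot u-\varphi_j(p))$. Given points $y_0,\dots,y_n$ and $r>0$, there are points $\tilde y_j$ with $|\tilde y_j-y_j|\le r$, and maximizers $p_j\in K$ for $\varphi_j^*(\tilde y_j-\tilde y_{j-1})$, such that*

$$\sum_j\varphi_j^*(\tilde y_j-\tilde y_{j-1})=\sum_j\big(p_j\cdot(y_j-y_{j-1})-\varphi_j(p_j)\big)-r\operatorname{Var}(\mathbf p).\tag{2}$$

**Proof:** The function $\sum_j\big(p_j\cdot(\tilde y_j-\tilde y_{j-1})-\varphi_j(p_j)\big)$ is affine in $\tilde{\mathbf y}$ and concave in $\mathbf p$. Both variables range over compact convex sets, so it has a saddle point. Maximizing in $\mathbf p$ there gives the left side of (2). The coefficient of $\tilde y_j$ is $p_j-p_{j+1}$, so minimizing in $\tilde{\mathbf y}$ gives the right side. □

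## 3 Faithful Graphs on the Cartesian Grid

**Theorem 3** *Let $0<\varepsilon\le1/2$ and $\ell=\log(1/\varepsilon)$.*

1. *There is an $(\varepsilon,w)$-faithful grid graph with $w\le C\ell^{\,d+1}$.*
2. *If $d\ge3$, the nearest-neighbor edges of $\mathbb Z^d$ can be weighted so that they form an $(\varepsilon,w)$-faithful graph with $w\le C\ell^{\,(d+1)(4d+1)}$.*

We prove part 1 in this section. Part 2 is deduced from it in Appendix B. We may assume that $\varepsilon$ is smaller than a constant depending on $d$, and it suffices to obtain (F2) with $4\varepsilon$ in place of $\varepsilon$.

### 3.1 Calibrations

**Definition 2** *An $r$-calibration of a weighted graph with vertices in $\mathbb R^d$ is a family of functions $b_\xi(y)=\xi\cdot y+\psi_y(\xi)$, indexed by $|\xi|\le1$, such that each $\psi_y$ is $r$-Lipschitz with $\psi_y(0)=0$, and*

$$|b_\xi(y)-b_\xi(y')|\le\omega(yy')\quad\text{for every edge }yy'.$$

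The Lipschitz dependence on $\xi$ is what allows the direction to change along a path.

**Lemma 2** *A grid graph with an $r$-calibration satisfies (F1) with $w=2r$.*

**Proof:** Apply Lemma 1 to the vertices $y_0,\dots,y_n$ of $\pi$, with $K$ the unit ball and $\varphi_j=0$, and call the maximizers $\xi_j$. By (2) and (1), the polygon $\tilde{\mathbf y}$ has length

$$\sum_j\xi_j\cdot(y_j-y_{j-1})-r\operatorname{Var}(\boldsymbol\xi)\le\sum_j\big(b_{\xi_j}(y_j)-b_{\xi_j}(y_{j-1})\big)\le\omega(\pi).$$

It is $r$-close to $\pi$. Joining its ends to $y_0$ and $y_n$ adds at most $2r$ to its length. □

### 3.2 Convex Functions with Integer Slopes

Fix the constants

$$A=4\sqrt d,\qquad\rho_0=\frac A{\sqrt{1+A^2}},\qquad\kappa=\frac{1-\rho_0}3,\qquad\rho=\rho_0+2\kappa<1,$$

and let $f(p)=1-\sqrt{1-|p|^2}$ for $p\in\mathbb R^m$, $|p|\le1$. The first step writes $f$ as a sum of convex ridge functions in short integer directions. Its proof is in Appendix B.

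**Lemma 3** *There are a set $V\subset\{v\in\mathbb Z^m:|v|\le C\ell\}$ and convex polynomials $\chi_v$ of one variable, with $\chi_v(0)=0$, such that*

$$\Big|\sum_{v\in V}\chi_v(v\cdot p)-f(p)\Big|\le\varepsilon\qquad\text{for }|p|\le\rho.$$

The second step rounds the slopes to integers in such a way that the errors do not accumulate.

**Lemma 4** *There is $D$ with $1\le D\le C\ell^{\,d+1}$ and the following property. For every $T\ge D$ there are convex functions $\Phi_j$ and functions $F,\Psi_j$ on $\mathbb R^m$, for $j\in\mathbb Z$, such that*

1. *$|F(p)-Tf(p)|\le2\varepsilon T$ for $|p|\le\rho$;*
2. *$\Phi_j=F+\Psi_j-\Psi_{j-1}$, where $\Psi_j$ is $D$-Lipschitz and $\Psi_j(0)=0$;*
3. *every subdifferential $\partial\Phi_j(p)$ is a polytope with integer vertices and diameter at most $D$.*

**Proof:** Let $J=\lceil\log_2(1/\varepsilon)\rceil$, $N=2^J$, $B=\sum_{v\in V}|v|$ and $D=(J+1)B$. Since $B\le C\ell^d$, the bound on $D$ holds. Let $\theta_j$ be the van der Corput sequence of period $N$: if $j\equiv\sum_{i<J}\epsilon_i2^i\pmod N$ with $\epsilon_i\in\{0,1\}$, then $\theta_j=\sum_{i<J}\epsilon_i2^{-i-1}$. Put

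$$\Phi_j(p)=\sum_{v\in V}\int_0^{v\cdot p}\big\lfloor T\chi_v'(s)+\theta_j\big\rfloor\,ds,\qquad F=\frac1N\sum_{j=0}^{N-1}\Phi_j.\tag{3}$$

Each integrand is nondecreasing and integer valued, with jumps of size one. Hence $\Phi_j$ is convex, and $\partial\Phi_j(p)$ is a sum over $v$ of integer points or of segments $[kv,(k+1)v]$ with $k\in\mathbb Z$. This proves 3.

As $j$ runs over a block $[a2^i,(a+1)2^i)$ with $i\le J$, the numbers $\theta_j$ run over $\beta+k2^{-i}$, $0\le k<2^i$, for some $\beta\in[0,2^{-i})$. By Hermite's identity, the sum of $\lfloor y+\theta_j\rfloor$ over the block is $\lfloor2^i(y+\beta)\rfloor$, which is within $1$ of $2^iy$.

Over a full period the sum is $\lfloor Ny\rfloor$. So for $|p|\le\rho$, the function $F$ differs from $T\sum_v\chi_v(v\cdot p)$ by at most $B/N\le\varepsilon T$. With Lemma 3 this proves 1.

For $n\le N$ the interval $[0,n)$ is a union of at most $J$ blocks. Therefore, for every real $y$,

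$$\Big|\sum_{j=0}^{n-1}\Big(\lfloor y+\theta_j\rfloor-\frac{\lfloor Ny\rfloor}N\Big)\Big|\le J+1.$$

Thus $\Psi_j=\sum_{i=0}^j(\Phi_i-F)$ is $D$-Lipschitz for $0\le j<N$. Since $\Psi_{N-1}=0$, the periodic extension satisfies 2. □

### 3.3 Sheets

From now on $\varepsilon\le\kappa^2/20$ and $T=\lceil20D/\kappa^2\rceil$. By Lemma 4,

$$|\Phi_j(p)-Tf(p)|\le\kappa^2T/5\qquad\text{for }|p|\le\rho.\tag{4}$$

Put $\Phi_j^*(u)=\max_{|p|\le\rho}(p\cdot u-\Phi_j(p))$. The *sheet* $\Gamma$ has vertices $(Tj,x)$, with $j\in\mathbb Z$ and $x\in\mathbb Z^m$. For every $u\in\mathbb Z^m$ with $|u|\le AT$, it has an edge joining $(T(j-1),x)$ to $(Tj,x+u)$, of weight

$$\omega_j(u)=(1+2\varepsilon)T+\Phi_j^*(u).\tag{5}$$

Let $u\in\mathbb R^m$ with $|u|\le AT$, and put $e=(T,u)$, so that $|u|/|e|\le\rho_0$. For every unit vector $\xi=(\xi_0,p)$,

$$|e|-\xi\cdot e=\frac{|e|}2\,\Big|\xi-\frac e{|e|}\Big|^2.$$

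If $|p|\ge\rho_0+\kappa$, the two unit vectors on the right differ by at least $\kappa$. The same is true if $\xi_0\le0$, because $T/|e|\ge\sqrt{1-\rho_0^2}\ge\kappa$. Hence

$$\xi\cdot e\le|e|-\kappa^2T/2\qquad\text{if }|p|\ge\rho_0+\kappa\text{ or }\xi_0\le0.\tag{6}$$

For $\xi_0\ge0$ we also have

$$\xi\cdot e=T+p\cdot u-Tf(p).\tag{7}$$

Comparing with the choice $p=u/|e|$ and using (4), (6) and (7), we find that

$$\big|T+\Phi_j^*(u)-|e|\big|\le\kappa^2T/5,\qquad\text{and every maximizer for }\Phi_j^*(u)\text{ has }|p|<\rho.\tag{8}$$

In particular the weights (5) are positive and at most $CT$.

**Lemma 5** *The sheet has a $CT$-calibration.*

**Proof:** Let $\beta$ equal $1$ on $[0,\rho_0+\kappa]$, equal $0$ on $[\rho,1]$, and be affine in between. For $y=(Tj,x)$ and a unit vector $\xi=(\xi_0,p)$ with $\xi_0\ge0$, put

$$\psi_y(\xi)=-\beta(|p|)\Psi_j(p),\qquad\psi_y(-\xi)=-\psi_y(\xi).$$

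This function vanishes near the equator, is bounded by $D$, and is $CD$-Lipschitz on the sphere. Its extension to the ball by homogeneity of degree one is also $CD$-Lipschitz.

By homogeneity and oddness, it suffices to bound the increment of $b_\xi$ from above, for unit $\xi$, along an edge $e=(T,u)$ from level $j-1$ to level $j$. If $\xi_0>0$ and $|p|\le\rho_0+\kappa$, then by (7) and Lemma 4 the increment is

$$\xi\cdot e-\Phi_j(p)+F(p)=T+\big(p\cdot u-\Phi_j(p)\big)+(F-Tf)(p)\le\omega_j(u).$$

Otherwise, by (6), it is at most $|e|-\kappa^2T/2+2D\le|e|-\kappa^2T/5$. By (8) this is at most $\omega_j(u)$. □

**Lemma 6** *Let $\gamma$ be a polygon with vertices $(Tj,y_j)$, $j_0\le j\le j_1$, where $y_j\in\mathbb R^m$ and $|y_j-y_{j-1}|\le2\sqrt d\,T$. Then $\Gamma$ contains a path with vertices $(Tj,x_j)$, where $|x_j-y_j|\le CT$, of weight at most $(1+4\varepsilon)\mathbf L(\gamma)+CT$.*

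**Proof:** Apply Lemma 1 with $K=\{|p|\le\rho\}$, $\varphi_j=\Phi_j$ and $r=D$. Write $u_j=y_j-y_{j-1}$ and $\tilde u_j=\tilde y_j-\tilde y_{j-1}$. By (2), (1) and (7),

$$\sum_j\Phi_j^*(\tilde u_j)\le\sum_j\big(p_j\cdot u_j-F(p_j)\big)\le\sum_j\big(|(T,u_j)|-T+2\varepsilon T\big).$$

Using formula (5) for real $u$ as well, we obtain $\sum_j\omega_j(\tilde u_j)\le(1+4\varepsilon)\mathbf L(\gamma)$.

It remains to make the steps integral. We have $|\tilde u_j|\le2\sqrt d\,T+2D\le AT-D$. By (8) the maximizer $p_j$ is interior to $K$, so $\tilde u_j\in\partial\Phi_j(p_j)$. Every vertex $u$ of this polytope is an integer vector with $|u-\tilde u_j|\le D$, and is therefore an allowed step. Since $p_j$ is also a maximizer for $\Phi_j^*(u)$, we have $\omega_j(u)-\omega_j(\tilde u_j)=p_j\cdot(u-\tilde u_j)$.

As $u$ ranges over these vertices, the vectors

$$\big(u-\tilde u_j,\ \omega_j(u)-\omega_j(\tilde u_j)\big)\in\mathbb R^d$$

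thus have norm at most $2D$ and have $0$ in their convex hull. Theorem 2 selects one for each $j$ so that all partial sums have norm at most $4dD$. Start at a lattice point nearest to $\tilde y_{j_0}$ and take the selected steps. □

### 3.4 Joining the Sheets

**Proof: (Theorem 3, part 1)** For $i=1,\dots,d$, take a copy of $\Gamma$ with its coordinates permuted so that its levels are orthogonal to $e_i$. Place it in $\mathbb Z^d$ by the map $z\mapsto dz+ie_1$, and multiply its weights by $d$. The copies are disjoint, since their first coordinates differ modulo $d$.

On each copy let $b_\xi$ be $d$ times the function of Lemma 5, and at all other lattice points let $b_\xi(y)=\xi\cdot y$. Then $\xi\mapsto b_\xi(y)-\xi\cdot y$ vanishes at $0$ and is $C_0T$-Lipschitz. Join any two lattice points at distance at most $T$ by a *link* of weight $(1+2C_0)T$. The resulting graph $G$ has range and weights at most $CT$, and $b$ is a $C_0T$-calibration of it. Lemma 2 gives (F1).

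For (F2), call a polygon a *run* if all its unit directions lie within $1/(2\sqrt d)$ of the first one. Along a run, some coordinate is monotone and has derivative at least $1/(2\sqrt d)$ in modulus with respect to arc length. Apply Lemma 6 to the points where the run meets the levels of the corresponding copy of $\Gamma$, reversing the run if necessary. These points cut the run into pieces of length at most $CT$. The two end pieces, or the whole run if it meets no level, can be followed with a bounded number of links. We conclude that every run $\alpha$ is $C_1T$-close to a path of weight at most

$$(1+4\varepsilon)\mathbf L(\alpha)+C_1T\tag{9}$$

that joins the lattice points nearest to its ends.

Now let $\gamma$ be any curve from $x$ to $y$. Inscribe in it a polygon $y_0,\dots,y_n$ that is $1$-close to it. Apply Lemma 1 with $K$ the unit ball, $\varphi_j=0$ and $r=2\sqrt d\,C_1T$. We get a polygon $\tilde\gamma$, which is $(r+1)$-close to $\gamma$, and vectors $\xi_j$ with

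$$\mathbf L(\tilde\gamma)\le\mathbf L(\gamma)-r\operatorname{Var}(\boldsymbol\xi).\tag{10}$$

On each nonzero side of $\tilde\gamma$, the vector $\xi_j$ is the unit direction of that side. Discard the zero sides and cut $\tilde\gamma$ greedily into maximal runs. The first directions of consecutive runs differ by more than $1/(2\sqrt d)$, so there are at most $1+2\sqrt d\operatorname{Var}(\boldsymbol\xi)$ runs.

By (9), their paths concatenate to a path of weight at most

$$(1+4\varepsilon)\mathbf L(\tilde\gamma)+r\operatorname{Var}(\boldsymbol\xi)+C_1T.$$

By (10) this is at most $(1+4\varepsilon)\mathbf L(\gamma)+C_1T$. In other words, the length gained by pulling the curve taut pays for all changes of sheet. A bounded number of links connects the ends to $x$ and $y$; if $\tilde\gamma$ is a single point, these links form the whole path. This proves (F2) with $w=CT\le C\ell^{\,d+1}$. □

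## 4 Distance Functions and Geodesics on Point Clouds

Fix an $(\varepsilon,w)$-faithful graph with $\varepsilon\le1/2$, enlarging $w$ if necessary so that $w\ge\sqrt d$. Scale its vertices and weights by $\Delta x$. For a region $\Omega$, let $\widehat d_\Omega(p,q)$ be the infimum of the weights of paths that have all their vertices in $\Omega$ and join the grid points nearest to $p$ and $q$. For bounded $\Omega$ this is the output of Dijkstra's algorithm.

**Theorem 4 (Arbitrary Regions)** *Let $\eta=2w\Delta x$. For every set $\mathcal A\subset\mathbb R^d$ and all $p,q\in\mathcal A$,*

$$d_{\Omega_{\mathcal A}^{2\eta}}(p,q)-\eta\ \le\ \widehat d_{\Omega_{\mathcal A}^{\eta}}(p,q)\ \le\ (1+\varepsilon)\,d_{\mathcal A}(p,q)+2\eta.$$

**Proof:** The points $p,q$ are within $\eta/4$ of their nearest grid points. Extend a curve in $\mathcal A$ from $p$ to $q$ by segments to those grid points, and apply (F2). The resulting path stays within $3\eta/4$ of $\mathcal A$, and the upper bound follows.

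Conversely, take a path with vertices in $\Omega_{\mathcal A}^\eta$. Its edges have length at most $\eta/2$, so its polygon stays within $5\eta/4$ of $\mathcal A$. Extend the curve given by (F1) to $p$ and $q$. It lies in $\Omega_{\mathcal A}^{2\eta}$, is $\eta$-close to the path, and has length at most the weight of the path plus $\eta$. □

When $\mathcal A$ is a union of balls, all three regions are unions of balls with the same centers, and the radii differ by polylogarithmically many cells.

**Theorem 5 (Noisy Point Clouds)** *Let $\mathcal S\subset\mathbb R^d$ be compact and connected, with reach at least $\tau$. Let $\mathcal P$ be a set of $n\ge2$ points at Hausdorff distance at most $h\le\tau/8$ from $\mathcal S$. Use either graph of Theorem 3 with $\varepsilon=h/\tau$ and $\Delta x=h/(2w)$. For $p,q\in\mathcal P\cup\mathcal S$ put $\delta=d_{\mathcal S}(\Pi p,\Pi q)$. Then:*

1. ***Distances:*** $\ \big|\widehat d_{\Omega^{2h}_{\mathcal P}}(p,q)-\delta\big|\le5h\,(1+\delta/\tau)$.
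2. ***Geodesics:*** *the computed path is $5h$-close to a curve on $\mathcal S$ from $\Pi p$ to $\Pi q$ of length at most $\delta+12h(1+\delta/\tau)$.*
3. ***Cost:*** *the distances from $p$ to all points of $\mathcal P$, together with a tree of shortest paths, are found in $O\big(n\log n\cdot\log^{C}(\tau/h)\big)$ operations.*

**Proof:** Apply Theorem 4 with $\eta=h$ and $\mathcal A=\Omega^h_{\mathcal P}$, and write $\widehat d$ for the computed value. The set $\mathcal A$ contains $\mathcal S$ and the segments $[p,\Pi p]$ and $[q,\Pi q]$. Hence $d_{\mathcal A}(p,q)\le\delta+2h$, and so $\widehat d\le(1+h/\tau)\delta+5h$.

The proof of Theorem 4 also gives a curve from $p$ to $q$ in $\Omega^{3h}_{\mathcal P}\subset\Omega^{4h}_{\mathcal S}$. It has length at most $\widehat d+h$ and is $h$-close to the computed path. Its projection $\alpha$ onto $\mathcal S$ is $5h$-close to that path, and Theorem 1 gives

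$$\delta\le\mathbf L(\alpha)\le\frac{\widehat d+h}{1-4h/\tau}.$$

These inequalities prove 1. Since $(1-4h/\tau)^{-1}\le1+8h/\tau\le2$, they also prove 2.

The band contains at most $Cnw^d$ grid points, each with at most $Cw^d$ neighbors. Each weight is computed in $\ell^{O(1)}$ operations, see §6. Listing the grid points, sorting them and running Dijkstra's algorithm gives 3. □

**Remark 1** The order $h$ is optimal for any method. A fine cloud midway between concentric spheres of radii $\tau$ and $\tau+h$ is admissible for both, and their antipodal distances differ by $\pi h$.

**Remark 2** Compact connected $C^2$ submanifolds of any codimension, with or without $C^2$ boundary, have positive reach. No convexity of the boundary is needed. Suppose that $n$ points are drawn uniformly and independently from a closed smooth $k$-manifold, and that each is displaced by at most $\Delta$. By the covering estimate in [14, §5], the Hausdorff distance is at most $\Delta+C_{\mathcal S}(\log n/n)^{1/k}$ with probability tending to one.

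## 5 A Lower Bound for the Width

We now show that Theorem 3 is optimal up to the value of the exponent.

**Theorem 6** *If a grid graph is $(\varepsilon,w)$-faithful, with $0<\varepsilon\le1/2$, then*

$$w\ge c\,\big(\log(1/\varepsilon)\big)^{1/(6d+1)}.$$

*In particular, no grid graph is $(0,w)$-faithful, whatever the value of $w$.*

The idea is that (F1) produces a calibration that is Lipschitz in the direction, while (F2) forces this calibration to be far from affine at every angular scale down to about $\sqrt\varepsilon$. A Lipschitz function can behave in this way at only a limited number of scales.

**Proof:** For $\theta\in\mathbb R/2\pi\mathbb Z$ let $\xi_\theta=(\cos\theta,\sin\theta,0,\dots,0)$.

*Step 1: a calibration.* For a path $x_0,\dots,x_k$ and angles $\theta_1,\dots,\theta_{k+1}$, consider

$$\sum_{j=1}^k\Big(\omega(x_{j-1}x_j)-\xi_{\theta_j}\cdot(x_j-x_{j-1})+w|\theta_{j+1}-\theta_j|\Big).\tag{11}$$

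The curve given by (F1) passes, in order, through points $y_j$ with $|y_j-x_j|\le w$, $y_0=x_0$ and $y_k=x_k$. Its length is at least $\sum_j\xi_{\theta_j}\cdot(y_j-y_{j-1})$. Summation by parts now shows that (11) is at least $-w$.

Let $\psi(x,\theta)$ be the infimum of (11) over all choices with $x_k=x$ and $\theta_{k+1}=\theta$, allowing $k=0$. Then $-w\le\psi\le0$, and $\psi$ is $w$-Lipschitz in $\theta$. Put $b(x,\theta)=\xi_\theta\cdot x+\psi(x,\theta)$. Appending an edge $xx'$ with angle $\theta$ shows that its *reduced weight* $\omega(xx')-b(x',\theta)+b(x,\theta)$ is nonnegative. Hence, with $d_G$ the graph distance,

$$\delta_\theta(x,x'):=d_G(x,x')-b(x',\theta)+b(x,\theta)\ge0.$$

Write $\Delta_t\psi(x,\theta)=\psi(x,\theta+t)+\psi(x,\theta-t)-2\psi(x,\theta)$. Parseval's identity and the formula $\int_0^\infty\sin^4(kt/2)\,t^{-3}dt=Ck^2$ give, for every $x$,

$$\int_0^\infty\!\!\int_0^{2\pi}|\Delta_t\psi(x,\theta)|^2\,d\theta\,\frac{dt}{t^3}=C\int_0^{2\pi}|\partial_\theta\psi(x,\theta)|^2d\theta\le Cw^2.\tag{12}$$

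*Step 2: many nearly calibrated pairs.* Let $L=5wl$, where $l\ge16$ is an integer. Take $R$ large in terms of $w$, $\varepsilon$ and $L$, and put

$$X=\{x\in\mathbb Z^d:\ |(x_1,x_2)|\le2R,\ |(x_3,\dots,x_d)|\le w\}.$$

Then $\#X\le CR^2w^{d-2}$. For $x,x'\in X$ let $E(x,x')$ be the closed set of angles $\theta$ such that

$$|x'-x-L\xi_\theta|\le4w\qquad\text{and}\qquad\delta_\theta(x,x')\le8\varepsilon L.$$

Fix $\theta$. Consider the parallel segments $\{5wi\,\xi_{\theta+\pi/2}+s\xi_\theta:0\le s\le R\}$, for integers $0\le i\le R/(5w)$. Extend each to the lattice points nearest to its ends and apply (F2). The resulting paths are disjoint and have their vertices in $X$. Each has total reduced weight at most

$$(1+\varepsilon)(R+2)+w-(R-2)+w\le2\varepsilon R.$$

On one such path choose vertices $z_0,z_1,\dots$, in order, with $z_j$ within $2w$ of the point $s=5wj$ of the segment. This is possible because edges have length at most $w$. These vertices are distinct, and there are at least $R/(10w)$ pairs $(z_j,z_{j+l})$.

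Each edge of the path lies between the members of at most $l$ pairs. The mean of $\delta_\theta$ over the pairs is therefore at most $20\varepsilon wl=4\varepsilon L$, so at least half of them have $\theta\in E(z_j,z_{j+l})$. Summing over the paths and integrating in $\theta$, we obtain

$$\sum_{x,x'\in X}|E(x,x')|\ge cR^2w^{-2},\tag{13}$$

where $|E|$ is Lebesgue measure.

For each $x$, at most $CLw^{d-1}$ points $x'$ have $E(x,x')\ne\emptyset$. Put $\mu=c_1w^{1-2d}/L$, and call a pair *rich* if $|E(x,x')|\ge\mu$. If $c_1$ is small enough, (13) remains true, with a smaller $c$, when the sum is restricted to rich pairs.

*Step 3: each scale contributes to (12).* Assume $\mu\ge64\sqrt\varepsilon$. Let $(x,x')$ be rich and write $E=E(x,x')$. This set lies in an arc of length $9w/L$. At least half of the measure of $E\times E$ consists of pairs of angles that differ by at least $|E|/4$. Hence the set

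$$H=\{(\theta,t):\ \theta\pm t\in E,\ \ |E|/8\le t\le5w/L\}$$

has measure at least $|E|^2/8$. For $(\theta,t)\in H$ we have $\xi_\theta\cdot(x'-x)\ge L\cos t-4w\ge0.9L$. Since $\delta_\theta\ge0$,

$$16\varepsilon L\ \ge\ \delta_{\theta+t}+\delta_{\theta-t}-2\delta_\theta\ =\ 2(1-\cos t)\,\xi_\theta\cdot(x'-x)-\Delta_t\psi(x',\theta)+\Delta_t\psi(x,\theta).$$

The first term on the right is at least $Lt^2/2$, and $t^2\ge64\varepsilon$. So $|\Delta_t\psi(x,\theta)|+|\Delta_t\psi(x',\theta)|\ge Lt^2/4$, and

$$\iint_H\big(|\Delta_t\psi(x,\theta)|^2+|\Delta_t\psi(x',\theta)|^2\big)\,d\theta\,\frac{dt}{t^3}\ \ge\ cL^2|E|^3\ \ge\ cL^2\mu^2|E|.$$

Given $(\theta,t)$ and one member of the pair, there are at most $Cw^d$ choices for the other member. Summing over the rich pairs and using (13) gives

$$\sum_{x\in X}\int_{\mu/8}^{5w/L}\!\!\int_0^{2\pi}|\Delta_t\psi(x,\theta)|^2\,d\theta\,\frac{dt}{t^3}\ \ge\ cR^2w^{-5d}.\tag{14}$$

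*Step 4: summing the scales.* The condition $\mu\ge64\sqrt\varepsilon$ holds for all powers of two $l$ with $16\le l\le cw^{-2d}\varepsilon^{-1/2}$. Their number $M$ is at least $\frac12\log_2(1/\varepsilon)-C\log(2w)$. Use one large $R$ for all of them. Each $t$ belongs to at most $C\log(2w)$ of the intervals $[\mu/8,5w/L]$. Adding up (14) and comparing with (12), we get

$$M\,cR^2w^{-5d}\le C\log(2w)\cdot R^2w^{d-2}\cdot w^2.$$

Hence $\log(1/\varepsilon)\le Cw^{6d}\log(2w)\le Cw^{6d+1}$. □

## 6 Implementation Details

The algorithm needs only the weights (5). Lemma 1 and Theorem 2 are used in the analysis alone.

The polynomials $\chi_v$ are given explicitly by (15) below. They have degree $O(\ell)$ and nonnegative coefficients, and they satisfy $\chi_v''\ge\varepsilon^{C}$ and $\chi_v(|v|)\le C$. So on $|s|\le|v|$ the integrands in (3) have $\ell^{O(1)}$ jumps, which bisection locates to any accuracy $\varepsilon^{O(1)}$. The number $\Phi_j^*(u)$ is the maximum of an explicit concave function over a ball of fixed dimension. It can therefore be computed to within $\varepsilon$ in $\ell^{O(1)}$ operations.

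We round these values upward. This preserves the calibration, and it changes $4\varepsilon$ to $5\varepsilon$ in Lemma 6, which is harmless. For the nearest-neighbor graph, the weight of an edge is found by inspecting the $\ell^{O(1)}$ nearby wires of Appendix B. The weights are generated on demand, so the grid outside the band is never stored.

## 7 Concluding Remarks

The offset band method of [14] can be made optimal in accuracy and, up to logarithms, in running time. The solver that achieves this is Dijkstra's algorithm, with weights that do not depend on the data. For $d\ge3$ its stencil does not grow when the grid is refined. The least width of a faithful graph lies between two powers of $\log(1/\varepsilon)$.

The exponents in Theorems 3 and 6 are far apart, and the correct one is not known. The constants are large and grow at least exponentially with $d$, so the results are asymptotic and make no claim about speed on grids of practical size. Theorem 6 applies to faithful graphs. It does not restrict solvers that adapt their weights to the data.

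## A Comparison with Fast Marching and Wide Stencils

First consider the stencil of all integer vectors of length at most $w$, with Euclidean weights. Each of these vectors is either parallel to $e_1$ or makes an angle at least $1/w$ with it. In a direction at angle $1/(2w)$ from $e_1$, the relative error is therefore at least $cw^{-2}$.

Fast marching has the same limitation in a band. On a finite connected set $Y$ of grid points containing the source $0$, it computes the function $U$ with $U(0)=0$ and

$$\mathcal N(U)(x):=\sum_{i=1}^d\max\{U(x)-U(x-\Delta x\,e_i),\ U(x)-U(x+\Delta x\,e_i),\ 0\}^2=(\Delta x)^2$$

for $x\neq0$. Neighbors outside $Y$ are ignored.

**Proposition 1** *Let $\mathcal S$ be a compact convex subset of the hyperplane $\{x_1=x_2\}$ containing $0$ and $q=k\Delta x(e_1+e_2)$, where $k\ge1$. Let $h\ge\Delta x$ and $q\in Y\subset\Omega^h_{\mathcal S}$. Then*

$$U(q)\ge\Big(1+\frac1{46}\Big(\frac{\Delta x}h\Big)^2\Big)\,d_{\mathcal S}(0,q).$$

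**Proof:** Rescale so that $\Delta x=1$. On $Y$, the quantity $s=x_1-x_2$ satisfies $s^2\le2h^2$. Put

$$\nu=\frac1{32h^2},\qquad a=\nu+\sqrt{\frac{1-\nu/2}2}\ \ge\ \frac1{\sqrt2}+\frac\nu2,\qquad W(x)=a(x_1+x_2)+\nu s^2.$$

For $x\in Y$ and $i=1,2$ we have $W(x)\le W(x+e_i)$. Therefore

$$\mathcal N(W)(x)\le\big(a+\nu(2s-1)\big)^2+\big(a-\nu(2s+1)\big)^2=2(a-\nu)^2+8\nu^2s^2\le1.$$

Let $0<\lambda<1$. If $\lambda W-U$ attained its maximum over $Y$ at some $x\ne0$, we would have $1=\mathcal N(U)(x)\le\lambda^2\mathcal N(W)(x)<1$. So the maximum is attained at $0$, and letting $\lambda\to1$ gives $U\ge W$. Finally $W(q)=2ak\ge(1+\nu/\sqrt2)|q|$, and $d_{\mathcal S}(0,q)=|q|$. □

Thus fast marching in a band need not converge when $h/\Delta x$ stays bounded. An error of order $h$ requires $\Delta x=O(h^{3/2})$.

## B Deferred Proofs

**Proof: (Lemma 3)** Let $K$ be a positive integer, $\sigma^2=2K$, and

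$$V=\{v\in\mathbb Z^m:|v|\le4\sigma^2\},\qquad g(v)=(2\pi\sigma^2)^{-m/2}e^{-|v|^2/2\sigma^2}.$$

For $|p|\le1$ and complex $t$ with $|t|\le\sigma$, Poisson summation gives

$$\sum_{v\in\mathbb Z^m}g(v)e^{t\,v\cdot p/\sigma}=e^{t^2|p|^2/2}\sum_{z\in\mathbb Z^m}e^{-2\pi^2\sigma^2|z|^2-2\pi i\sigma t\,z\cdot p}.$$

On the right, a term with $z\ne0$ contributes at most $\exp\big(\sigma^2(\frac12-2\pi^2|z|^2+2\pi|z|)\big)$ in modulus. On the left, a term with $v\notin V$ is at most $e^{-|v|}$ in modulus. Hence

$$\Big|\sum_{v\in V}g(v)e^{t\,v\cdot p/\sigma}-e^{t^2|p|^2/2}\Big|\le Ce^{-\sigma^2}.$$

Apply Cauchy's estimate to the coefficient of $t^{2k}$. For $k\le K$ we have $2^kk!\le\sigma^{2k}$, so

$$\Big|\frac{2^kk!}{(2k)!}\sum_{v\in V}g(v)\Big(\frac{v\cdot p}\sigma\Big)^{2k}-|p|^{2k}\Big|\le Ce^{-2K}.$$

Now $f(p)=\sum_{k\ge1}a_k|p|^{2k}$, where $a_k>0$ and $\sum_ka_k=1$. The polynomials

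$$\chi_v(s)=g(v)\sum_{k=1}^Ka_k\frac{2^kk!}{(2k)!}\Big(\frac s\sigma\Big)^{2k}\tag{15}$$

are convex and vanish at $0$. For $|p|\le\rho$ the total error is at most $Ce^{-2K}+\rho^{2K}$. This is at most $\varepsilon$ for $K=\lceil C\ell\rceil$. □

**Proof: (Theorem 3, part 2)** Let $G$ be the graph of part 1. Enlarge $w$ by a constant factor so that it is an integer, the weights of $G$ are at most $w$, and $b$ is a $w$-calibration.

Write each edge as $\{z,z+u\}$ with $u$ lexicographically positive. Give it the color $(u,\ z\bmod(w+1))$. Distinct edges of the same color have disjoint bounding boxes. Number the colors $1,\dots,M-1$, where $M\le Cw^{2d}$.

Represent a vertex $z$ by its *bus*, the lattice segment $\{Mz+se_1:0\le s<M\}$. Represent an edge $zz'$ of color $r$ by a *wire*, obtained by erasing the loops of the following nearest-neighbor walk.

- A *ramp* leads from $Mz+re_1$ to $Mz+(r,\dots,r)$, raising the coordinates $2,\dots,d$ in turn.
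- A *trunk* leads on to $Mz'+(r,\dots,r)$, changing the coordinates monotonically one after another.
- A ramp traversed backwards leads to $Mz'+re_1$.

A wire stays in the cells $My+[0,M)^d$ with $y$ in the bounding box of its edge. So wires of the same color are disjoint.

For different colors, read the coordinates modulo $M$. A point on a wire of color $r$ has at most one coordinate outside $\{0,r\}$. A point on a trunk of another color $r'$ has at least $d-1\ge2$ coordinates equal to $r'$, so it is not on that wire. Two ramps of different colors have different first coordinates. Thus all wires are disjoint. Moreover, the coordinates $2,\dots,d$ of a point on a bus all vanish modulo $M$, so a wire meets buses only at its two ends.

Give weight $0$ to the edges of the buses. Spread the weight $M\omega(zz')$ equally over the edges of the wire of $zz'$. Put $b'_\xi=Mb_\xi(z)$ on the bus of $z$, interpolate linearly along the wires, and put $b'_\xi(y)=\xi\cdot y$ elsewhere. Then $\xi\mapsto b'_\xi(y)-\xi\cdot y$ vanishes at $0$ and is $C_2Mw$-Lipschitz. Give all remaining nearest-neighbor edges the weight $1+2C_2Mw$. Now $b'$ is a $C_2Mw$-calibration, and Lemma 2 gives (F1).

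For (F2), shrink the given curve $\gamma$ by the factor $M$, extend it to the lattice points nearest to its ends, and apply (F2) in $G$. Replace the resulting path by its wires and buses. This gives a nearest-neighbor path that is $CMw$-close to $\gamma$ and has weight at most $(1+\varepsilon)\mathbf L(\gamma)+CMw$. Its ends are joined to the ends of $\gamma$ by at most $CM$ edges, each of weight at most $CMw$. The new graph is therefore $(\varepsilon,CM^2w)$-faithful, and $M^2w\le Cw^{4d+1}$. □
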